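# Budget Perceptrons and repeated examples

Claude

*Autonomous unpublished manuscript*

## Abstract

The Randomized Budget Perceptron (RBP) stores $B$ support vectors and competes with hypotheses of norm $\Theta(\sqrt B)$. Sutskever's analysis assumes that no example occurs twice and treats this as a formality. We show that the assumption is essential when the algorithm keeps one weight per vector, so that a repeated error increases an existing weight. For this form of the RBP we find, up to absolute constants, the largest norm of a fixed hypothesis with which it competes, for every number of repetitions and every projection radius. With unlimited repetitions this norm is $B^{1/4}$ for Sutskever's radius, $B^{1/3}$ for the best radius, and a constant without projection. At norm $\sqrt B/8$, a constant number of repetitions can raise the number of errors from $O(B)$ to $e^{\Omega(B)}$. If weights are never shrunk and a vector is removed only to make room for a new one, then an adaptive adversary defeats every removal rule at constant norm. In contrast, the simplified Forgetron keeps its guarantee up to a constant factor.

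## 1. Introduction

Online learning algorithms often see the same example many times, because the inputs are discrete or because they make several passes over a training set. Their worst-case guarantees rarely depend on this. This paper studies an algorithm whose guarantee does, and determines by how much.

### 1.1. Budget Perceptrons

The kernel Perceptron maintains $w=\sum_x\alpha_x\phi(x)$, where the sum is over an *active set* and $\|\phi(x)\|\le1$. It predicts $\operatorname{sign}\langle w,\phi(x)\rangle$, with $\operatorname{sign}0=+1$. We write $z=y\phi(x)$ for the example $(x,y)$ and call $\langle w,z\rangle$ its *score*. After an error, the Perceptron adds $z$ to $w$. The number of errors $M$ is compared with the hinge loss

$$L=\sum_t\max(0,1-\langle u,z_t\rangle)$$

of a vector $u$ of norm at most $U$.

A budget Perceptron keeps at most $B$ active vectors. It cannot compete with norm $\sqrt{B+1}$, as a set of $B+1$ orthonormal examples shows (Dekel et al., 2008). The Forgetron of that paper competes with norm $\Theta(\sqrt{B/\log B})$ by shrinking its weights and discarding the oldest vector. The RBP (Cavallanti et al., 2007) reaches $\Theta(\sqrt B)$ by discarding a random vector, and the Ahpatron (Liao et al., 2024) reaches the same order deterministically.

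Sutskever (2009) analysed the RBP and the Forgetron together. The term $s$ that the RBP discards satisfies $\mathbb E[s]=w/B$, so random removal is a noisy form of weight decay. Algorithm 1 is his version of the RBP. We have divided $w$ by the learning rate, which changes no prediction.

> **Algorithm 1** The RBP with budget $B$ and radius $1\le R\le\infty$.
>
> Start with $w=0$. On each error, with example $z=y\phi(x)$:
>
> 1. Select at most one active vector, each with probability $1/B$, and remove it. Let $s$ be its term in $w$, or $0$ if none was selected.
> 2. Add $y$ to the weight of $\phi(x)$, making it active if necessary. This gives $v=w-s+z$.
> 3. Multiply all weights by $c=\min(1,R/\|v\|)$, so that $w\leftarrow cv$.

Sutskever's parameters correspond to $R=2\sqrt B$. For distinct examples and a fixed $u$ of norm at most $\sqrt B/8$, his Theorem 1 gives

$$\tfrac34\,\mathbb E[M]\le L+B/2. \tag{1}$$

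We also consider the *on-demand RBP*. It has $R=\infty$ and performs step 1 only when a new vector must enter a full active set.

### 1.2. Repeated examples

Sutskever uses distinctness to ensure that no weight exceeds one update. His concluding section argues that the assumption is mild, because a tiny perturbation makes the examples distinct and should hardly affect the algorithm. It also suggests that the projection might be dispensable.

Without distinctness, there are two ways to store a repeated example. One is to give each copy its own place in the active set. This is what a perturbation does, and the known bounds then hold. The other is to keep one weight per vector, as in the usual dual form of the Perceptron and in step 2 above. **All our results concern this second form.** It represents the same hypothesis in less space, so one might expect it to do at least as well.

Its difficulty is that a single removal can undo many updates. Large weights are known to weaken upper bounds. The regret bound of (Zhao et al., 2012) for random removal involves the squared weights, which their algorithm caps, and the bounds of (Wang et al., 2012) grow with the size of the discarded terms. We know of no earlier lower bound showing that repetitions reduce the norm with which the RBP competes.

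### 1.3. Results

Suppose that each feature vector occurs at most $K$ times, where $1\le K\le\infty$, and let

$$k=\min(K,R),\qquad D=\min\{R,\sqrt{B/k}\}. \tag{2}$$

For a fixed $u$ and $U\le D/48$, we prove that $\mathbb E[M]\le4L+2\min(UR,B)$ (Theorem 1). When $U\le\sqrt B$ exceeds $\max(1,D)$ by a large enough factor $\rho$, this bound fails by a factor $e^{\Omega(\rho^2)}$ on a sequence chosen in advance (Theorem 2). Since $M\le2L$ holds trivially for $U\le1/2$, the threshold is of order $\max(1,D)$:

| Radius | Distinct examples | $K$ occurrences | Unlimited occurrences |
|---|---|---|---|
| Sutskever's, $2\sqrt B$ | $\sqrt B$ | $\max(\sqrt{B/K},B^{1/4})$ | $B^{1/4}$ |
| Best possible | $\sqrt B$ | $\max(\sqrt{B/K},B^{1/3})$ | $B^{1/3}$ |
| No projection | $\sqrt B$ | $\max(\sqrt{B/K},1)$ | $1$ |

We then consider Perceptrons that never shrink their weights and remove one vector on demand by an arbitrary rule. An adaptive adversary makes each of them err forever, while a vector of constant norm has finite loss (Theorem 3). Finally, the simplified Forgetron still competes with norm $\Theta(\sqrt{B/\log B})$ under unlimited repetitions (Theorem 4). Repetitions therefore reverse the ranking of the two algorithms.

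## 2. A sequence on which removals sustain the errors

Our constructions use the linear kernel on a Hilbert space and give every example the label $-1$. An example is then an error exactly when its score is at most $0$. We write $w$ as a combination of the vectors $z$ with positive weights, and let $A$ be the total weight. A direction is *fresh* if it is a unit vector orthogonal to everything used before.

For convenience we allow $\|z\|\le2$ in the constructions. Halving the examples and the radius and doubling $u$ restores $\|z\|\le1$, and changes neither the run nor the loss.

The idea is as follows. Two nearly opposite examples, shown alternately, acquire large weights that cancel in $w$. When the RBP removes one of them, the other appears in $w$ at full strength. We use the resulting errors to push $w$ in a direction that makes the next batch of pairs errors as well.

We need the Chernoff bounds in their conditional form (see Freedman, 1973).

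**Fact 1:** *Let $Y_1,\dots,Y_T\in[0,1]$ be adapted to a filtration, and let $Z$ be the sum of their conditional means. If $Z\le\mu$ always, then $\Pr[\sum Y_t>2\mu]\le e^{-\mu/3}$. If $Z\ge\mu$ always, then $\Pr[\sum Y_t<\mu/2]\le e^{-\mu/8}$.*

**Lemma 1:** *Let $W\ge\max(1,B/R^2)$ be an integer. Let*

$$m=\min\left\{\left\lceil R\sqrt{B/W^3}\right\rceil,\ \left\lfloor10^{-6}B/W\right\rfloor\right\},\qquad \tau=mW,\qquad n=m\tau/B,$$

*and suppose that $n\ge100$.*

*Then there are an infinite sequence of vectors of norm at most 2, each occurring at most $W$ times, and a vector $u$, such that:*

- *$\|u\|=C_0\sqrt{B/W}$, where $C_0$ is an absolute constant, and $L=102\tau$;*
- *for every $N$, with probability at least $1-7Ne^{-n/6}$, Algorithm 1 errs on at least $100\tau N$ of the first $104\tau N$ examples.*

*If $R=\infty$, the same holds for the on-demand RBP after a prefix of $B$ examples, which adds $B$ to the loss.*

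**Proof:**

*Parameters.* We have $\tau\le10^{-6}B$ and $n\le10^{-6}m$. In particular $m\ge2$, so $m\le2R\sqrt{B/W^3}$. Hence

$$\tau\le2R^2,\qquad nW^2\le4R^2,\qquad \tau^2/B=nW. \tag{3}$$

Call the ball *narrow* if $m$ equals the first term of the minimum, and *wide* otherwise. For a narrow ball $nW^2\ge R^2$, and for a wide ball $\tau\ge B/(2\cdot10^6)$. Set

$$\Lambda=10^7,\qquad \theta=e^{-2\cdot10^4\Lambda},\qquad \beta=\frac{\theta}{6\sqrt n},\qquad \gamma=\frac{\beta\theta^3n}{10\Lambda m}=\frac{\theta^4}{60\Lambda}\sqrt{\frac WB}.$$

Take orthonormal $e_0,e_*$ and let

$$g=\gamma(e_0-e_*),\qquad h=\beta(e_0+2e_*),\qquad u=e_0/\gamma.$$

Both $g$ and $h$ have norm at most $3\beta$ and inner product at least 1 with $u$. Also $\langle g,h\rangle=-\beta\gamma$ and $C_0=60\Lambda/\theta^4$.

*The sequence.* It consists of epochs of length $104\tau$. Each epoch takes fresh directions $e_1,\dots,e_m$ and has three stages.

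1. For each $j$, show the *pair* $g+e_j$, $g-e_j$ alternately, $W$ times each.
2. Show $100\tau$ vectors $g+e$, each with its own fresh $e$.
3. For each $j$, show $h+e_j$ $W$ times and then $h-e_j$ $W$ times.

In the first epoch only, $g$ is replaced by $0$. The first two stages of that epoch cost $u$ a loss of $102\tau$, and no other example costs anything.

We will show that the following conditions, if they hold at the start of an epoch, hold at its end with high probability.

- **(I)** $A\le\Lambda\tau$.
- **(II)** At least $2n$ active vectors of the form $h\pm e$ have weight at least $\theta^2W/2$.

Condition (I) holds initially, and the first epoch does not need (II). In each later epoch we fix $\lceil2n\rceil$ vectors satisfying (II) and call them the *reserve*.

*Scores are bounded.* Throughout the epoch $A\le2\Lambda\tau$. The component of $w$ in the span of $e_0,e_*$ has norm at most $W\sqrt n$. For a narrow ball this follows from $\|w\|\le R$. For a wide ball that norm is at most $6\beta\Lambda\tau=\theta\Lambda(m/n)W\sqrt n$, and $m/n\le2\cdot10^6$. Therefore

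$$|\langle w,g\rangle|\le\theta W/2,\qquad|\langle w,h\rangle|\le\theta W/2. \tag{4}$$

Each fresh direction occurs with each sign in at most two vectors, and no weight exceeds $W$. So $|\langle w,z\rangle|\le3W$ for every vector $z$ of the sequence.

*Four likely events.* Consider the following events in the current epoch.

- **(a)** The total weight removed is at most $416\Lambda nW$.
- **(b)** At most $n$ reserve vectors are removed.
- **(c)** In stages 1 and 3 together, at most $24n$ removals hit vectors involving $e_1,\dots,e_m$.
- **(d)** In stage 2, at most $400n$ removals hit such vectors.

On any round, each active vector is removed with probability at most $1/B$. The four sums of conditional means are thus at most $208\Lambda nW$, $312n\tau/B\le n/2$, $12n$ and $200n$. By Fact 1, with weights divided by $W$ in (a), each event fails with probability at most $e^{-n/6}$. The next two steps hold up to the first round at which one of these limits is exceeded.

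*Projections shrink $w$ by a bounded factor.* An error that removes weight $\alpha\le W$ has

$$\|v\|^2\le\|w\|^2+6W\alpha+4(1+\alpha)^2\le\|w\|^2+4+18W\alpha.$$

Summing over the errors of the epoch, and using (a) and (3),

$$\sum\left(\|v\|^2-\|cv\|^2\right)\le R^2+416\tau+18\cdot416\,\Lambda nW^2\le4\cdot10^4\Lambda R^2.$$

Since $c^{-2}=1+(\|v\|^2-\|cv\|^2)/R^2$, the product of the factors $c$ in the epoch is at least $\theta$. This is trivial when $R=\infty$.

*The first two stages produce errors.* In the first epoch $\langle w,g\rangle=0$. In later epochs, at least $n$ reserve vectors retain weight at least $\theta^3W/2$, so

$$\langle w,g\rangle\le2\gamma^2\cdot2\Lambda\tau-\beta\gamma\,n\theta^3W/2=\beta\gamma\,n\theta^3W\,(0.4-0.5)<0.$$

Every example of stage 2 is therefore an error.

Now take a pair that no removal hits in stage 1. By induction, $\langle w,e_j\rangle$ lies in $(-1,0]$ whenever $g+e_j$ is shown, and in $(0,1]$ whenever $g-e_j$ is shown. All $2W$ of its presentations are errors.

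*Three more likely events.*

- **(e)** In stage 2, at least $50n$ removals hit a pair of this epoch that was not hit before.
- **(f)** In stage 2, at most $n$ removals hit a pair of this epoch that was hit before.
- **(g)** If the ball is wide, then during stage 2 either $A\le(\Lambda-104)\tau$ at some time, or weight at least $200\tau$ is removed.

While the limits (a)–(d) hold, all $100\tau$ rounds of stage 2 perform step 1, and at most $424n\le m/2$ pairs have been hit. Each round thus contributes to (e) with probability at least $m/B$, for a total of at least $100n$. It contributes to (f) with probability at most $848n/B$, for a total of at most $n/2$. For (g), each round with $A>(\Lambda-104)\tau$ removes expected weight at least 4, for a total of at least $400\tau=400mW$.

If a limit is exceeded, or the first alternative of (g) occurs, we replace the remaining terms of the affected sum by constants equal to these per-round bounds. Fact 1 then applies. Hence all seven events hold with probability at least $1-7e^{-n/6}$. We assume from now on that they do.

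*Condition (I) is restored.* By (e) and (f), at the end of stage 2 at least $49n$ pairs have been hit exactly once, and that hit came in stage 2. Call these pairs *broken*. Let $\psi$ be the product of the factors $c$ in stages 1 and 2. Each broken pair has $|\langle w,e_j\rangle|\ge\psi W$ at that time.

For a narrow ball this gives $R^2\ge49n\psi^2W^2\ge49\psi^2R^2$. So $\psi\le1/7$, and the epoch ends with $A\le\Lambda\tau/7+104\tau\le\Lambda\tau$. For a wide ball, (I) follows from (g), because the epoch adds weight at most $104\tau$.

*Condition (II) is restored.* By (c), for at least $25n$ broken pairs no vector involving $e_j$ is removed in stage 3. Take such a pair, and let $g-\sigma e_j$ be its surviving member, where $\sigma=\pm1$. Its weight stays at least $\theta W$. If $h+\sigma e_j$ currently has weight $\alpha$, then by (4) its score is at most $\alpha-\theta W/2$.

So either all $W$ presentations of $h+\sigma e_j$ are errors, or its weight exceeds $\theta W/2$ at some time. In both cases it ends the epoch with weight at least $\theta^2W/2$.

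A union bound over $N$ epochs proves the claim for Algorithm 1.

*The on-demand RBP.* First show $B$ fresh directions. These are all errors, and the active set is full from then on. The ball is wide, so $A=B$ satisfies (I). The proof used only that each removal probability is at most $1/B$, with equality on the errors of stage 2. This still holds, because the vectors of stage 2 are new. ∎

## 3. Bounding the competitive norm

We first prove the upper bound for the RBP, and then choose $W$ in Lemma 1 to match it. After that we turn to other ways of enforcing the budget.

### 3.1. The RBP below the threshold

We track $\|w\|^2$ and $\langle u,w\rangle$, as in (Novikoff, 1963), and use Sutskever's identity for $\mathbb E[s]$. The main task is to bound the total shrinkage caused by the projection. A heavy removal can cause a large projection, but that projection also reduces the weights that later removals can release.

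Fix a finite sequence with $\|z_t\|\le1$ in which each feature vector occurs at most $K$ times. Let $k$ and $D$ be as in (2), with $k<\infty$. Index the errors by $i=1,\dots,M$, so that $v_i=w_i-s_i+z_i$ and $w_{i+1}=c_iv_i$. Let $\mu=\mathbb E[M]$. When $R=\infty$, all terms containing $1-c_i$ are omitted.

Let $\pi_i=1/B$ if step 1 is performed and $\pi_i=0$ otherwise. Conditionally on the past, $s_i$ has mean $\pi_iw_i$. Also $\|s_i\|\le K$ and $\sum_i\|s_i\|\le M$.

Define $a_1=0$ and $a_{i+1}=c_i(a_i+1)$. Then $a_i$ bounds the sum of the absolute weights, so $\|s_i\|$ has conditional mean at most $a_i/B$. Telescoping gives

$$\sum_i(1-c_i)a_i\le M. \tag{5}$$

Let $H$ be the Huber function, equal to $\|v\|^2$ for $\|v\|\le R$ and to $2R\|v\|-R^2$ otherwise. It is at most $\|v\|^2$ and is $2R$-Lipschitz. So for $\|w\|\le R$,

$$H(w+x)\le\|w\|^2+2\langle w,x\rangle+\min(\|x\|^2,4R\|x\|).$$

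For $x=z_i-s_i$, the minimum is at most $1+6k\|s_i\|$. To see this, use its first term if $\|s_i\|\le4k$. Otherwise $k=R$ and $\|s_i\|>4$, and its second term is at most $5R\|s_i\|$. Since $H(v_i)\ge\|w_{i+1}\|^2+2R^2(1-c_i)$ and $\langle w_i,z_i\rangle\le0$, we obtain

$$\|w_{i+1}\|^2+2R^2(1-c_i)\le\|w_i\|^2-2\langle w_i,s_i\rangle+1+6k\|s_i\|. \tag{6}$$

Summing (6) and taking expectations gives

$$\mathbb E\|w_{M+1}\|^2+2\,\mathbb E\sum_i\pi_i\|w_i\|^2\le7k\mu. \tag{7}$$

For $R<\infty$ we use (6) a second time, after dividing it by $b_i=a_i+RD$, which is determined by the past. Summation by parts and (5) give

$$\sum_i\frac{\|w_i\|^2-\|w_{i+1}\|^2}{b_i}\le\sum_i\|w_{i+1}\|^2\,\frac{a_i-a_{i+1}}{b_ib_{i+1}}\le\frac{R^2}{(RD)^2}\sum_i(1-c_i)a_i\le\frac M{D^2}.$$

The other terms on the right of (6), divided by $b_i$, have conditional mean at most $1/(RD)+6k/B\le7/D^2$. Hence $\mathbb E\sum_i(1-c_i)/b_i\le4\mu/(RD)^2$. Using $1\le RD/b_i+a_i/(RD)$ and (5) again,

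$$\mathbb E\sum_i(1-c_i)\le\frac{5\mu}{RD}. \tag{8}$$

We now bring in $u$. We have $\sum_i\langle u,z_i\rangle\ge M-L$ and

$$\sum_iz_i=w_{M+1}+\sum_is_i+\sum_i(1-c_i)v_i. \tag{9}$$

Suppose that $U\le D/48$. We bound the expected inner product of $u$ with each term on the right of (9).

- The first term contributes at most $UR$. By (7) it also contributes at most $U\sqrt{7k\mu}\le\mu/4+7kU^2\le\mu/4+B$.
- By (7) and Cauchy–Schwarz, the second contributes at most $U\sqrt{(\mu/B)(3.5k\mu)}\le2U\mu/D$.
- For the third, $(1-c_i)\langle u,v_i\rangle\le2UR(1-c_i)+\max(0,-\langle u,s_i\rangle)$. Each $s_i$ is a combination of earlier updates $z_j$ with coefficients in $[0,1]$. Each update belongs to at most one $s_i$, and $-\langle u,z_j\rangle$ is at most the hinge loss on $z_j$. By (8), this term contributes at most $10U\mu/D+L$.

Altogether $\mu-L\le\min(UR,B)+\mu/2+L$, which proves the following.

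**Theorem 1:** *Suppose that $\|\phi(x_t)\|\le1$, that each feature vector occurs at most $K$ times, and that $\min(K,R)<\infty$. For every fixed $u$ with $\|u\|\le U\le D/48$, Algorithm 1 satisfies*

$$\mathbb E[M]\le4L+2\min(UR,B).$$

*The on-demand RBP satisfies the same bound with $R=\infty$.*

The proof also allows the examples to be chosen adaptively, if $u$ is fixed in advance and $L$ is replaced by $\mathbb E[L]$.

### 3.2. The RBP above the threshold

The two terms in the definition of $D$ need different constructions. We begin with the term $R$, which needs no repetitions.

Let $e_0,e_1,\dots$ be orthonormal, let $\gamma=1/(18R)$, and let

$$z_t=\gamma(e_0+f_t)+e_t.$$

Here $f_t$ is a rational combination of $e_1,\dots,e_{t-1}$ of norm at most 1, and every such finite combination is used infinitely often. The vector $e_0/\gamma$ has zero loss.

The first example is an error. At any later time, let $V>0$ be the sum of the squared weights, and write $w=\gamma Ae_0+w'$ with $w'\perp e_0$. Then $\|w'\|\ge\sqrt V-\gamma A$, and so $\sqrt V\le\|w'\|+\gamma A\le\sqrt2R$.

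At most $9R^2$ active vectors have weights in any interval $(x/2,x]$. Indeed, projections preserve ratios of weights. So just before the youngest of these vectors entered, the others had weights above $1/2$, and $V\le2R^2$ held at that time too.

Splitting the weights at $x$ now gives $A\le V/x+18R^2x$, and the best $x$ gives $A<9R\sqrt V$. Therefore $\|w'\|>\gamma A$, and some rational $f$ in the unit ball has $\gamma A+\langle w',f\rangle<0$. If no other error comes first, the next example with $f_t=f$ is an error. The errors never stop.

To obtain examples of norm at most 1, we apply this construction with radius $2R$ and rescale. The comparison vector then has norm $72R$.

Now suppose that $U<72R$ and $U\le\sqrt B$, and that $\rho=U/\max(1,D)$ exceeds a large absolute constant. Then $D<R$, so $D=\sqrt{B/k}$ and $U^2\ge\rho^2B/k$. Apply Lemma 1 with radius $2R$ and

$$W=\lceil4C_0^2B/U^2\rceil\le8C_0^2B/U^2.$$

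This choice has $B/R^2\le W\le K$, and after rescaling $\|u\|\le U$. Both $R/W$ and $B/W$ are at least $\rho^2/(8C_0^2)$, so the rounding in $m$ costs only constant factors. Thus

$$n=\Theta\big(\min(R^2/W^2,B/W)\big)=\Theta(\nu),\qquad\tau=\Theta(\min(UR,B)),$$

where

$$\nu=\min\{U^2,\ R^2U^4/B^2\}\ge\rho^2. \tag{10}$$

In particular $n\ge100$. Taking $N=\lceil e^{n/12}\rceil$ epochs, we get the following.

**Theorem 2:** *There are absolute constants $C,\kappa>0$ such that the following hold. In both parts the sequence is fixed in advance, $\|\phi(x_t)\|\le1$, and $L$ is the loss of a fixed vector of norm at most $U$.*

*(i) If $U\ge72R$, there is an infinite sequence of distinct examples with $L=0$ on which Algorithm 1 always makes infinitely many errors.*

*(ii) If $U<72R$ and $C\max(1,D)\le U\le\sqrt B$, there is a sequence of length $T$, in which each vector occurs at most $K$ times, with*

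$$L\le C\min(UR,B),\qquad T\ge e^{\kappa\nu}\min(UR,B),$$

*where $\nu$ is given by (10). With probability at least $1-e^{-\kappa\nu}$, Algorithm 1 errs on at least $0.96\,T$ of these examples. For $R=\infty$, the same statement holds for the on-demand RBP.*

For Sutskever's radius and unlimited repetitions, Theorem 1 gives $\mathbb E[M]=O(L+B)$ up to $U=\Theta(B^{1/4})$. From a large constant times $B^{1/4}$ up to $\sqrt B$, Theorem 2 gives $e^{\Omega(U^4/B)}$ errors with $L=O(B)$.

At $U=\sqrt B/8$ and for large $B$, a constant $K$ suffices for $e^{\Omega(B)}$ errors. Perturb that finite sequence so that its vectors become distinct and $L$ rises by at most 1. By (1), the expected number of errors falls to $O(B)$. An arbitrarily small perturbation thus changes the number of errors exponentially.

### 3.3. Arbitrary removal rules

One might hope to repair the algorithm by choosing the removed vector more carefully, using its weight or criteria like those of (Crammer et al., 2004; Weston et al., 2005). Call an algorithm an *on-demand Perceptron* if it is the on-demand RBP with the random choice replaced by any rule for selecting one active vector. The rule may use the entire history and may know $u$.

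We describe an adversary that sees the active set and makes every example an error. Let $B\ge5$, and set

$$\epsilon=10^{-3},\qquad W=(20B/\epsilon)^2,\qquad\delta=1/(4\sqrt W),\qquad u=e_0/\epsilon.$$

A *triangle* is a set of three unit vectors with sum zero. Fix a triangle $q_1,q_2,q_3$ orthogonal to $e_0$, and call its members *tags*.

*The opening.* Take unit vectors $p_1,\dots,p_4$ with pairwise inner products $-1/3$ in a fresh subspace. Show $-p_1/4$, which is an error. Then cycle $W$ times through the four vectors $p_i+\delta q_1$. The $p$-components contribute at most $-1/4$ to each score, and the tag contributes less than $4W\delta^2=1/4$. So all these examples are errors, and nothing is removed. The loss of $u$ is $4W+1$.

Every later example has the form

$$z=p+r,\qquad r=\epsilon(e_0+2q+f+e), \tag{11}$$

and costs $u$ nothing. Here $p$ is a unit vector that we call the *direction* of $z$, $q$ is a tag, $e$ is fresh, and $f$ is a combination of directions from earlier cycles or the opening, with $\|f\|^2\le2$. Thus $\|r\|^2\le8\epsilon^2$. The opening vector $p_i+\delta q_1$ has direction $p_i$ and tag $q_1$.

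The adversary works in cycles. At the start of each cycle the following hold, as they do after the opening.

- Four active vectors, called *heavy*, have weights in $[W,2W]$. All other weights equal 1.
- The directions of any two heavy vectors have inner product in $[-1/2,0]$.
- The heavy vectors use at most two tags.

A cycle uses a tag $q$ that no heavy vector has, and a triangle in a fresh plane. It has two phases.

*Phase 1.* While at least two heavy vectors remain, show a new vector of the form (11). For $p$, take a vertex of the triangle that is not the direction of any active vector, or any vertex if all three are. Take $f=0$ if at least three heavy vectors remain. If exactly two remain, with directions $p'$ and $p''$, take $f=-p'-p''$.

Let $z'$ be a remaining heavy vector. If $f=0$, then $\langle z',z\rangle$ is $-\epsilon\delta$ for an opening vector and $-\epsilon^2$ otherwise. If $f\ne0$, then $f$ has inner product at most $-1/2$ with the direction of $z'$, so

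$$\langle z',z\rangle\le-\epsilon/2+2\epsilon^2\le-\epsilon/4. \tag{12}$$

In all cases $\langle z',z\rangle\le-\epsilon\delta$. The score of $z$ is therefore at most $-\epsilon\delta W+4B=-B$, and $z$ is an error. If this phase never ends, we are done.

Consider the number of heavy vectors plus the number of vertices represented in the active set. This count starts at 4 and never falls below 4. If a vertex is missing, the new example supplies it, and the removal costs at most one. If none is missing, the count was at least 5 before the step.

So when a single heavy vector $z_0$ remains, all three vertices are represented, say by $z_1,z_2,z_3$. We include among these the last example shown, which is active and satisfies (12).

*Phase 2.* Let $\sigma=z_1+z_2+z_3$. The directions cancel, so $\|\sigma\|\le9\epsilon$ and $\langle z_i,\sigma\rangle\le24\epsilon^2$ for $i=1,2,3$. Also $\langle z_0,\sigma\rangle\le-\epsilon/4$. As long as the weights $\alpha_1,\alpha_2,\alpha_3$ are at most $2W$,

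$$\langle w,\sigma\rangle\le-\epsilon W/4+144\epsilon^2W+18\epsilon B<0.$$

Hence one of $z_1,z_2,z_3$ is an error, and we show it. It is already active, so nothing is removed. We repeat this until all three weights are at least $W$.

It remains to check that the weights stay below $2W$. When $z_i$ is shown, with $\{i,j,l\}=\{1,2,3\}$,

$$0\ge\langle w,z_i\rangle\ge\alpha_i-\tfrac12(\alpha_j+\alpha_l)-48\epsilon^2W-12\epsilon W-4B.$$

So $\alpha_i\le\frac12(\alpha_j+\alpha_l)+W/10$ after the update. This inequality also holds at the start of the phase, and it is preserved when the other weights grow. The largest of the three weights thus exceeds the smallest by at most $W/5$.

The vectors $z_0,z_1,z_2,z_3$ now satisfy the conditions for a new cycle. After rescaling, we get the following.

**Theorem 3:** *Let $B\ge5$. There are a vector $u$ of norm 2000 and an adaptive adversary, using examples of norm at most 1, such that every on-demand Perceptron errs on every example of an infinite sequence, while the total loss of $u$ is $O(B^2)$. If the removal rule is deterministic, the sequence can be fixed in advance.*

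Adaptivity alone does not cause this failure. By the remark after Theorem 1, the on-demand RBP competes with norm $\sqrt B/48$ against adaptive adversaries that use distinct examples.

### 3.4. The simplified Forgetron

On each error, the simplified Forgetron (Sutskever, 2009, Algorithm 2) first removes the vector of smallest absolute weight if the active set is full. It then multiplies $w$ by $1-\lambda\eta$, adds $\eta z$, and projects onto the ball of diameter $d$ about the origin.

Sutskever treats the removal as a gradient error $E_i$, which is the removed term times $(1-\lambda\eta)/\eta$. With $\eta=1/32$, $\lambda=1/d^2$ and $d\ge1$, the proof of his Theorem 2 needs only $d\|E_i\|\le1/8$, and uses distinctness only to verify this.

We verify it without distinctness. The $B$ members of a full active set were last updated on different errors, so one of them has not been updated during the last $B-1$ errors. Its weight, and hence the smallest weight, is at most $\eta\sum_{j\ge B-1}(1-\lambda\eta)^j$ in absolute value. Therefore

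$$\|E_i\|\le\frac{(1-\lambda\eta)^B}{\lambda\eta}\le32d^2e^{-B/(32d^2)}.$$

Choose $d^2=B/(64\log_28B)$, which is half of Sutskever's value. For $B\ge1000$ we have $d\ge1$ and $d\|E_i\|\le32d^3/(8B)^2\le1/8$. His proof then gives the following.

**Theorem 4:** *Let $B\ge1000$, and let $d,\eta,\lambda$ be as above. On every sequence with $\|\phi(x_t)\|\le1$, with any number of repetitions, the simplified Forgetron with one weight per vector satisfies*

$$\tfrac12M\le\sum_t\max(0,1-\langle u_t,z_t\rangle)+16d^2+48d\sum_t\|u_{t+1}-u_t\|$$

*for all comparison vectors $u_t$ of norm at most $d/2$.*

## 4. Conclusions and Discussions

Random removal and weight decay agree in expectation, but they behave very differently once weights can accumulate. Under unlimited repetitions, the guarantee for weight decay loses a constant factor in norm. Random removal falls from $\sqrt B$ to $B^{1/3}$ at best.

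The two simplifications suggested at the end of (Sutskever, 2009) also interact. For distinct examples and a fixed comparison vector, Theorem 1 confirms that the projection can be dropped. With unlimited repetitions, dropping it lowers the threshold from $B^{1/4}$ to a constant. To retain the $\sqrt B$ guarantee, an implementation can store repeated examples separately, even though this appears to waste the budget.

The constants in Lemma 1 are extremely large, so Theorem 2 is an asymptotic statement and says nothing about budgets of practical size. We have not determined the RBP's dependence on the shift of the comparison vectors under repetitions. We also do not know whether some randomized on-demand rule competes with growing norms on all sequences fixed in advance. Theorem 2 rules out the uniform rule, and Theorem 3 rules out all deterministic ones.
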